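# Truthful Multivariate Estimators: Minimax Rates under Euclidean Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the mean of a distribution on $\mathbb R^d$ can be estimated, without payments, when each of $n$ samples is reported by an agent who wants the estimate close to her own sample in Euclidean distance. For distributions with arbitrary mean and covariance at most the identity, the minimax mean squared error of randomized truthful estimators is $\Theta(d/n+d^{1/3})$. The second term becomes $d^{1/(p+1)}$ if the one-dimensional marginals have bounded central moments of a fixed order $p\ge2$, and $\ln 2d$ if they are sub-Gaussian. A single estimator attains all of these rates: the coordinate-wise median in a random orthonormal basis. The lower bounds hold for every estimator that is truthful in expectation for squared distance. By contrast, a deterministic truthful estimator that is anonymous and unanimous has worst-case error at least $d$ under the covariance bound whenever $n\ge7d$, which is no better than returning one sample.

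## 1. Introduction

Suppose we receive $n$ independent samples from a distribution on $\mathbb R^d$ whose variance in every direction is at most one. A single sample estimates the population mean with mean squared error (MSE) at most $d$. The sample mean reduces this to $d/n$, and no estimator does better in the worst case.

The picture changes when the people who supply the samples have a stake in the estimate. Think of a platform that sets $d$ policy parameters by polling users about their preferred settings. If the answers are averaged, each respondent gains by exaggerating. The platform would like a *truthful* estimator, under which nobody gains by misreporting, whatever the others report.

Caragiannis, Procaccia, and Shah (2016) asked whether the median is the best truthful estimator of a mean on the line. For distributions on $[0,1]$ they showed that generalized medians improve on it, but retain a constant worst-case error however many samples there are. They left multi-dimensional distributions for future work.

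One might expect $d$ dimensions to be $d$ times as bad. For the coordinate-wise median this is so: a constant bias in each coordinate adds up to an error of order $d$, and the whole poll is worth about as much as one respondent. This raises the following question.

> *Can a truthful estimator learn substantially more about a multivariate mean from many samples than from one, and if so, what is the smallest error it can guarantee?*

### 1.1. Our Results

Throughout, agents have Euclidean preferences and may report any point of $\mathbb R^d$. There are no payments, and nothing is known in advance about the location of the mean.

Our first result (Theorem 3.2) confirms the pessimistic guess for deterministic estimators that are anonymous and unanimous. Their worst-case MSE under bounded covariance is at least $\min\{d,n/7\}$. The proof uses a recent rigidity theorem of Jia (2026).

Our main result (Theorem 4.2), which does not depend on that theorem, gives the minimax rate of randomized truthful estimators for all $n$ and $d$.

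| Family of distributions | Without incentives | Truthful |
|---|---|---|
| Bounded covariance | $\Theta(d/n)$ | $\Theta(d/n+d^{1/3})$ |
| Bounded $p$-th moments, fixed $p\ge 2$ | $\Theta(d/n)$ | $\Theta(d/n+d^{1/(p+1)})$ |
| Sub-Gaussian | $\Theta(d/n)$ | $\Theta(d/n+\ln 2d)$ |

Under bounded covariance, truthfulness therefore costs only a constant factor up to about $d^{2/3}$ samples, and further samples do not improve the rate. The error per coordinate tends to zero as $n$ and $d$ both grow, with no symmetry, smoothness, or independence assumption on the distribution.

The upper bounds are attained by the coordinate-wise median in a uniformly random basis. This estimator has no parameters and is truthful for every outcome of its coins. The lower bounds require only that nobody can reduce her expected *squared* distance by lying. They assume no anonymity, continuity, or equivariance.

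### 1.2. Related Work

Moulin (1980) characterized deterministic truthful rules on the line, and Ehlers et al. (2002) treated randomized ones. For Euclidean preferences, Kim and Roush (1984) characterized the continuous anonymous deterministic rules in the plane. Jia (2026) gives a characterization in every dimension under further axioms. These results are not statistical, and the multi-dimensional ones do not cover randomized rules.

The estimator in our upper bound is not new. Gershkov et al. (2019) observed that rotating the axes can bring the coordinate-wise median closer to the mean, and studied good rotations for distributions with independent or identical marginals. Meir (2019) and Goel and Hann-Caruthers (2023) suggested a random rotation. Barak (2026) proved that it improves the approximation ratio for the sum of distances in the plane from $\sqrt2$ to $4/\pi$. Its expectation is the projection median of Durocher and Kirkpatrick (2009). For squared distances, constant approximation ratios such as that of Feldman and Wilf (2013) correspond to an MSE of the order of the total variance, which here is $d$. We are not aware of an earlier $o(d)$ guarantee for a truthful estimator over any of the families in the table.

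The intuition that typical projections of a high-dimensional distribution are nearly symmetric is due to Sudakov (1978) and Diaconis and Freedman (1984). We need a sharp form of it for quantiles. The closest statistical result is that of Minsker and Strawn (2023), who bound the bias of the geometric median independently of dimension under conditions on the density. That estimator is manipulable (El-Mhamdi et al., 2023). Zampetakis and Zhang (2023) use robust estimators to obtain incentive guarantees in a Bayesian model, whereas we require dominant strategies.

## 2. Model and Truthful Estimators

Agent $i\in\{1,\dots,n\}$ holds a sample $x_i\in\mathbb R^d$. The samples are drawn independently from a distribution $D$ with mean $\mu(D)$ and covariance matrix $\Sigma$. An *estimator* $M$ maps each profile $\mathbf x=(x_1,\dots,x_n)$, measurably, to a random point $M(\mathbf x)\in\mathbb R^d$. Translations and matrices act on a profile by acting on every report. We write $v\cdot\mathbf x=(v\cdot x_1,\dots,v\cdot x_n)$, and $u_{(j)}$ for the $j$-th smallest entry of $u\in\mathbb R^n$.

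**Definition 2.1.** *An estimator is truthful if, for all $\mathbf x$, $i$, and $x_i'$, and every nondecreasing $\ell\ge 0$,*

$$\mathbb E\,\ell(\|M(\mathbf x)-x_i\|)\le\mathbb E\,\ell(\|M(\mathbf x_{-i},x_i')-x_i\|).$$

*It is quadratically truthful if this holds for $\ell(r)=r^2$. It is universally truthful if it is a lottery over deterministic truthful estimators.*

Universal truthfulness is the strongest of these notions and quadratic truthfulness is the weakest. Following Caragiannis et al. (2016), we evaluate estimators by

$$\mathtt{MSE}(M,D)=\mathbb E\|M(\mathbf x)-\mu(D)\|^2,\qquad \mathtt{MMSE}(M,\mathcal D)=\sup_{D\in\mathcal D}\mathtt{MSE}(M,D),$$

where the expectation is over both the samples and the coins. For $X\sim D$ and $p\in[2,\infty)$, let

$$\sigma_p(D)=\sup_{\|v\|=1}\big(\mathbb E|v\cdot(X-\mu(D))|^p\big)^{1/p}.$$

Our families are

$$\mathcal D_p=\{D:\sigma_p(D)\le1\},\qquad \mathcal D_{\rm sg}=\{D:\sigma_p(D)\le\sqrt p\text{ for all }p\ge2\}.$$

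In particular, $\mathcal D_2$ consists of the distributions with $\Sigma\preceq I$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.2.** *The rotated order statistic $M_j$ draws a uniformly random orthonormal basis $v_1,\dots,v_d$ and returns $\sum_k (v_k\cdot\mathbf x)_{(j)}\,v_k$. The rotated median is $M_{\rm med}=M_{\lceil n/2\rceil}$.*

Once the basis is fixed, a lie cannot move any coordinate of the output closer to the liar. Hence $M_j$ is universally truthful.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Its direction is uniform and independent of its length, and $\mathbb E\|g\|^2=d$. Therefore

$$\mathbb E\|M_j(\mathbf x)-t\|^2=\mathbb E_g\big((g\cdot\mathbf x)_{(j)}-g\cdot t\big)^2.\tag{1}$$

Define the quantiles of the centered projection, and their mean square, by

$$Q_g(u)=\inf\{y:\Pr\nolimits_X[g\cdot(X-\mu(D))\le y]\ge u\},\qquad\psi_D(u)=\mathbb E_g\,Q_g(u)^2.$$

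If $U_j$ is the $j$-th smallest of $n$ independent uniform variables on $(0,1)$, then

$$\mathtt{MSE}(M_j,D)=\mathbb E\,\psi_D(U_j),\qquad\int_0^1\psi_D(u)\,du=\operatorname{tr}\Sigma.\tag{2}$$

The next lemma lets us prove lower bounds by examining only these estimators. Its proof is in the appendix.

**Lemma 2.3.** *Let $\mathcal D$ be a family of distributions with finite second moments that contains the point masses and is closed under translations and orthogonal maps. For every quadratically truthful $M$ there is a probability vector $(w_1,\dots,w_n)$ such that*

$$\mathtt{MMSE}(M,\mathcal D)\ge\sum_jw_j\,\mathtt{MSE}(M_j,D)\quad\text{for all }D\in\mathcal D.$$

## 3. Deterministic Estimators

A deterministic estimator $f$ is *anonymous* if it ignores the order of the reports, and *unanimous* if $f(z,\dots,z)=z$ for all $z$. Both properties hold for the univariate estimators studied by Caragiannis et al. (2016). We use the following known facts.

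**Lemma 3.1** (Kim & Roush, 1984; Jia, 2026, Proposition 2.2 and Theorems 7.1 and 7.3)**.** *Let $f$ be deterministic, truthful, and unanimous, with $n\ge3$.*

*(a) For each $i$ and $\mathbf x_{-i}$, the map $x_i\mapsto f(\mathbf x)$ is the nearest-point projection onto a closed convex set.*

*(b) Suppose also that $f$ is anonymous, that $f(\mathbf x+a)=f(\mathbf x)+a$ for all $\mathbf x$ and $a$, and that all the sets in (a) are bounded. Then there is an orthonormal basis in which $f$ returns a fixed order statistic in each coordinate.*

**Theorem 3.2.** *For $n\ge3$, every deterministic, truthful, anonymous, and unanimous estimator $f$ satisfies*

$$\mathtt{MMSE}(f,\mathcal D_2)\ge\min\{d,\,n/7\},\qquad\mathtt{MMSE}(f,\mathcal D_{\rm sg})\ge\min\{d,\,(\ln n)/7\}.$$

*Proof.* We first make $f$ commute with translations. Jia (2026) uses such a normalization for approximation ratios, and we give an argument that also preserves the MSE bound. Applying Lemma 3.1(a) to one agent at a time gives three properties:

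1. $f$ is 1-Lipschitz in each report.
2. $(f(\mathbf x+a)-f(\mathbf x))\cdot a\ge0$.
3. If $f(\mathbf x)=y$, then replacing any of the reports $x_i$ by $y+\lambda(x_i-y)$, with $\lambda\ge0$, leaves the output at $y$.

Fix $\mathbf x$ and let $H(a)=a-f(\mathbf x+a)$. By unanimity and property 1, $H$ is bounded. We claim that it is monotone. Let $y=f(\mathbf x+a)$, $y'=f(\mathbf x+a+b)$, and $\delta=y'-y$. The profiles $y+\lambda(\mathbf x+a-y)$ and $y'+\lambda(\mathbf x+a+b-y')$ have outputs $y$ and $y'$, and they differ by the common translation $\delta+\lambda(b-\delta)$. Property 2 with $\lambda\to\infty$ gives $\delta\cdot(b-\delta)\ge0$. Thus

$$(H(a+b)-H(a))\cdot b=\|b-\delta\|^2+\delta\cdot(b-\delta)\ge0.$$

Support functions are differentiable almost everywhere. So for almost every $v$, the function $z\mapsto v\cdot z$ has a unique maximizer $z^*$ on the closure of the range of $H$. Monotonicity and boundedness give $\liminf_{t\to\infty}v\cdot H(a+tv)\ge v\cdot H(a')$ for all $a,a'$. Hence $H(a+tv)\to z^*$ for every $a$.

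Choose one $v$ that works for a countable dense set of profiles. By property 1, $f(\mathbf x+tv)-tv$ then converges at every profile. The limit is truthful, anonymous, and unanimous, and it commutes with translations. By Fatou's lemma its MMSE on either family is at most that of $f$. We replace $f$ by this limit.

*Case 1: $f(z,0,\dots,0)=0$ for all $z$.* By property 1, the sets in Lemma 3.1(a) are bounded, so part (b) applies. Let $D$ have independent uniform $\pm1$ coordinates in the resulting basis. It lies in $\mathcal D_2$, and in $\mathcal D_{\rm sg}$ by Khintchine's inequality. Every coordinate of the output is $\pm1$, so the MSE is $d$.

*Case 2: $f(z_0,0,\dots,0)=y\ne0$ for some $z_0$.* Property 3 gives $f(y,(1-\lambda)y,\dots,(1-\lambda)y)=y$. Translating, we get $f(z,0,\dots,0)=z$ for every positive multiple $z$ of $y$. Let $D$ put mass $1/n$ on such a $z$ and the rest on $0$. With probability at least $1/e$ exactly one sample equals $z$, so

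$$\mathtt{MSE}(f,D)\ge(1-1/n)^2\|z\|^2/e\ge\|z\|^2/7.$$

If $\|z\|^2=n$, then $D\in\mathcal D_2$. If $\|z\|^2=\ln n$, then $\sigma_p(D)\le2\|z\|e^{-\|z\|^2/p}\le\sqrt p$ for all $p\ge2$, because $te^{-t^2}\le1/2$. In that case $D\in\mathcal D_{\rm sg}$. ∎

## 4. Distributions with Bounded Moments

The hard distribution in Case 1 is aligned with the estimator's basis, which is impossible when the basis is random. There is a second obstacle, however, that randomization does not remove.

**Example 4.1** (A Cloud and a Cluster)**.** Let $0<\varepsilon\le1/8$ and $0<r\le\varepsilon\sqrt d$, and consider

$$D_{\varepsilon,r}=(1-\varepsilon)N(0,I)+\varepsilon\,\delta_{re_1}.$$

The cluster at $re_1$ moves the mean by only $\varepsilon r$. But the projected cloud has width about $\sqrt d$, so it is thin enough for the cluster to move the median by an amount of order $r$. We claim that no quantile avoids this error:

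$$\psi_{D_{\varepsilon,r}}(u)\ge r^2/800\quad\text{for all }u\in(0,1).\tag{3}$$

Let $E$ be the event that $1\le g_1\le2$ and $\sum_{k\ge2}g_k^2\ge(d-1)/4$. These two conditions are independent. The first has probability above $1/8$, and the second has probability at least $3/16$ by the Paley–Zygmund inequality. So $\Pr[E]\ge1/50$.

On $E$ we have $\|g\|\ge\sqrt d/2$ and $g\cdot\mu=\varepsilon rg_1\le r/4$, and the cluster projects to $rg_1\ge r$. Writing $\Phi$ for the standard normal CDF, we get

$$\Pr\nolimits_X[g\cdot(X-\mu)\le r/4]\le\Pr\nolimits_X[g\cdot X\le r/2]\le(1-\varepsilon)\Phi(\varepsilon)\le\frac{1-\varepsilon^2}2<\frac12.$$

Thus, on $E$, we have $Q_g(u)\ge r/4$ for $u\ge1/2$ and $Q_{-g}(u)\le-r/4$ for $u\le1/2$. Since $-g$ is distributed as $g$, (3) follows.

Keeping the covariance bounded requires $\varepsilon r^2=O(1)$. Together with $r=\varepsilon\sqrt d$, this allows $r^2$ of order $d^{1/3}$.

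Our main result says that this example is the worst case, up to constants.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for all $n,d\ge1$ and $p\ge2$.*

*(a) The rotated median, which is universally truthful, satisfies*

$$\mathtt{MMSE}(M_{\rm med},\mathcal D_p)\le C\Big(\frac dn+d^{1/(p+1)}\Big),\qquad\mathtt{MMSE}(M_{\rm med},\mathcal D_{\rm sg})\le C\Big(\frac dn+\ln2d\Big).$$

*(b) Every quadratically truthful estimator $M$ satisfies*

$$\mathtt{MMSE}(M,\mathcal D_p)\ge\frac cp\Big(\frac dn+d^{1/(p+1)}\Big),\qquad\mathtt{MMSE}(M,\mathcal D_{\rm sg})\ge c\Big(\frac dn+\ln2d\Big).$$

The difficulty in part (a) is that $D$ may be discrete, and a single quantile may then vary rapidly with $g$. We enclose the median between two averages of nearby quantiles, which vary slowly and are therefore concentrated. To locate these averages, we first show that a random projection often has enough mass near the mean.

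In the next two lemmas, $D$ has mean $0$ and $0<\sigma_p(D)<\infty$, and $0<\tau\le1/20$. We set

$$T=\operatorname{tr}\Sigma,\qquad L=\sigma_p(D)\,\tau^{-1/p},\qquad\omega=L+20\tau\sqrt T.$$

**Lemma 4.3.** *Let $N(g)=\Pr_X[|g\cdot X|\le\omega]$. Then $\Pr_g[N(g)>4\tau]\ge1/16$.*

*Proof.* Let $\pi(r)=\Pr[r|Z|\le\omega]$ for a standard normal $Z$. This probability lies between $\frac23\min\{1,\omega/r\}$ and $\min\{1,\omega/r\}$, so

$$\frac23\cdot\frac{\omega}{\sqrt{r^2+\omega^2}}\le\pi(r)\le\sqrt2\cdot\frac{\omega}{\sqrt{r^2+\omega^2}}.\tag{4}$$

By Jensen's inequality,

$$\mathbb EN=\mathbb E\,\pi(\|X\|)\ge\frac23\cdot\frac\omega{\sqrt{T+\omega^2}}\ge\frac{\sqrt2}3\min\Big\{1,\frac\omega{\sqrt T}\Big\}\ge9\tau.$$

For the second moment, fix $x,x'\in\mathbb R^d$. Write $x=\|x\|v$ with $v$ a unit vector, and let $x''$ be the component of $x'$ orthogonal to $v$. Given $g\cdot v$, the variable $g\cdot x'$ is normal with variance $\|x''\|^2$. It therefore falls in $[-\omega,\omega]$ with conditional probability at most $\pi(\|x''\|)$.

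If $|v\cdot x'|\le\omega$, then $\|x'\|^2+\omega^2\le2(\|x''\|^2+\omega^2)$, and (4) gives $\pi(\|x''\|)\le3\pi(\|x'\|)$. In all cases, then,

$$\Pr\nolimits_g\big[|g\cdot x|\le\omega,\ |g\cdot x'|\le\omega\big]\le\pi(\|x\|)\Big(3\pi(\|x'\|)+\mathbf 1\{|v\cdot x'|>\omega\}\Big).$$

Markov's inequality gives $\Pr[|v\cdot X|>\omega]\le(\sigma_p(D)/L)^p=\tau$ for every unit vector $v$. Averaging over independent $x,x'\sim D$ yields

$$\mathbb EN^2\le3(\mathbb EN)^2+\tau\,\mathbb EN\le4(\mathbb EN)^2.$$

By the Paley–Zygmund inequality, $N>\mathbb EN/2>4\tau$ with probability at least $1/16$. ∎

**Lemma 4.4.** *If $|u-1/2|\le\tau$, then $\psi_D(u)\le2(8L+20\tau\sqrt T)^2$.*

*Proof.* Define

$$W(g)=\frac1\tau\int_{1/2+\tau}^{1/2+2\tau}Q_g(t)\,dt.$$

The quantile coupling minimizes the $L^p$ distance between two real random variables with given laws. Together with Hölder's inequality, this gives

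$$|W(g)-W(g')|\le\tau^{-1/p}\|Q_g-Q_{g'}\|_{L^p(0,1)}\le\tau^{-1/p}\big(\mathbb E|(g-g')\cdot X|^p\big)^{1/p}\le L\|g-g'\|.$$

The Gaussian Poincaré inequality now implies $\operatorname{Var}W\le L^2$.

Next we bound $\mathbb EW$. If $W(g)>\omega$, then $Q_g(1/2+2\tau)>\omega$, so $\Pr_X[g\cdot X\le\omega]<1/2+2\tau$. Likewise, $W(-g)>\omega$ implies $\Pr_X[g\cdot X\ge-\omega]<1/2+2\tau$. These two probabilities sum to $1+N(g)$. So whenever $N(g)>4\tau$, at least one of $W(g)$ and $W(-g)$ is at most $\omega$.

By Lemma 4.3 and the symmetry of $g$, we have $\Pr[W\le\omega]\ge1/32$. Chebyshev's inequality gives $\mathbb EW\le\omega+6L$. Since the positive part of $W$ satisfies $W_+\le\omega+6L+|W-\mathbb EW|$, it follows that

$$\mathbb EW_+^2\le(\omega+7L)^2.$$

Finally, $Q_{-g}(t)=-Q_g(1-t)$ for almost every $t$, so $-W(-g)$ is the average of $Q_g$ over $[1/2-2\tau,1/2-\tau]$. Hence $-W(-g)\le Q_g(u)\le W(g)$, and $Q_g(u)^2\le W(g)_+^2+W(-g)_+^2$. Taking expectations completes the proof. ∎

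These lemmas give a bound in which the dimension does not appear.

**Proposition 4.5.** *For all $n\ge1$, $p\ge2$, and $\tau\in(0,1]$, and every $D$ with $\sigma_p(D)<\infty$,*

$$\mathtt{MSE}(M_{\rm med},D)\le C\Big(\frac{\operatorname{tr}\Sigma}n+\tau^2\operatorname{tr}\Sigma+\sigma_p(D)^2\,\tau^{-2/p}\Big).$$

*In particular, with $\|\Sigma\|$ denoting the operator norm,*

$$\mathtt{MSE}(M_{\rm med},D)\le C\Big(\frac{\operatorname{tr}\Sigma}n+(\operatorname{tr}\Sigma)^{1/3}\|\Sigma\|^{2/3}\Big).$$

*Proof.* We may assume that $\mu(D)=0$ and $T=\operatorname{tr}\Sigma>0$. Let $j=\lceil n/2\rceil$. At least half the entries of any $u\in\mathbb R^n$ have absolute value at least $|u_{(j)}|$. By (1), the MSE is therefore at most $2T$, which settles the case $\tau>1/20$.

Suppose $\tau\le1/20$, and split the expectation in (2) into two ranges. For $|u-1/2|\le1/20$, apply Lemma 4.4 with $\max\{\tau,|u-1/2|\}$ in place of $\tau$ to get

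$$\psi_D(u)\le C\big(\sigma_p(D)^2\tau^{-2/p}+\tau^2T+(u-1/2)^2T\big).$$

Since $\mathbb E(U_j-1/2)^2\le1/n$, this range contributes at most the claimed bound.

For $|u-1/2|>1/20$, the density of $U_j$ is

$$n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}\le2n\big(4u(1-u)\big)^{j-1}\le2n(0.99)^{j-1}\le\frac Cn.$$

As $\psi_D$ integrates to $T$, this range contributes at most $CT/n$.

For the second bound, take $p=2$ and $\tau=(\|\Sigma\|/T)^{1/3}$. ∎

*Proof of Theorem 4.2.* For part (a) we apply Proposition 4.5. On $\mathcal D_p$ we have $\operatorname{tr}\Sigma\le d$, and the choice $\tau=d^{-p/(2p+2)}$ gives $\tau^2d=\tau^{-2/p}=d^{1/(p+1)}$. On $\mathcal D_{\rm sg}$ we have $\operatorname{tr}\Sigma\le2d$. There we take $\tau=d^{-1/2}$ and $p=2+\ln d$, so that $\sigma_p(D)^2\tau^{-2/p}\le e(2+\ln d)$.

For part (b) it suffices to prove a lower bound for each term separately. A standard normal variable has $L^p$ norm at most $\sqrt p$. So $\mathcal D_p$ contains every $N(\theta,I/p)$, and $\mathcal D_{\rm sg}$ contains every $N(\theta,I)$. The classical minimax risk for a Gaussian mean (Lehmann & Casella, 1998) gives the bounds $d/(pn)$ and $d/n$, even without incentive constraints.

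For the remaining terms, combine Lemma 2.3 with (2) and (3). If the family contains $D_{\varepsilon,r}$ scaled by a factor $\alpha$, then the MMSE of $M$ on it is at least $\alpha^2r^2/800$. By Minkowski's inequality,

$$\sigma_p(D_{\varepsilon,r})\le\sqrt p+r\varepsilon^{1/p}+\varepsilon r\le\sqrt p+2r\varepsilon^{1/p}.$$

*Bounded moments.* Take $\varepsilon=d^{-p/(2p+2)}/8$ and $r=\varepsilon\sqrt d=d^{1/(2p+2)}/8$. Then $r\varepsilon^{1/p}\le1/8$, so scaling by $\alpha=1/(2\sqrt p)$ gives a member of $\mathcal D_p$. The resulting bound is $(c/p)\,d^{1/(p+1)}$.

*Sub-Gaussian tails.* Take $\varepsilon=d^{-1/4}/8$ and $r=\sqrt{\ln2d}/16$. Then $r\le\varepsilon\sqrt d$ and $\varepsilon\le e^{-r^2}$. Hence $r\varepsilon^{1/p}\le re^{-r^2/p}\le\sqrt p/2$ for every $p\ge2$, and scaling by $\alpha=1/2$ gives a member of $\mathcal D_{\rm sg}$. The resulting bound is $c\ln2d$. ∎

## 5. Discussion

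Theorem 4.2 answers the multivariate form of the question of Caragiannis et al. (2016) for the standard moment families. The median is the best truthful estimator up to a constant factor (depending only on $p$), provided its axes are chosen at random. The error that remains has a concrete source: a small, cohesive group near the center of the population.

The upper bound also applies to fixed profiles. Apply Lemma 4.4 with $u=1/2$ and $p=2$ to the empirical distribution of any non-unanimous profile, choosing $\tau$ as in Proposition 4.5. The expected sum of squared distances under the rotated median is then within a factor $1+O((\|\Sigma\|/\operatorname{tr}\Sigma)^{2/3})$ of optimal, where $\Sigma$ is the empirical covariance.

Three questions remain open. First, our lower bound does not cover estimators that are truthful in expectation only for unsquared distance. Second, it uses the fact that the mean can be anywhere, and a known bounded support might allow phantom values to help, as it does on the line. Third, we do not know whether Theorem 3.2 holds without anonymity and unanimity.

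## Appendix: Proof of Lemma 2.3

We first symmetrize the estimator, following the Hunt–Stein method (see Lehmann & Casella, 1998). We then compute its expectation on collinear profiles, and show that this determines its losses everywhere up to an additive constant. The convexity argument is the standard one of Rochet (1987). The identity in Step 3 is in the spirit of Ásgeirsson's mean value theorem for ultrahyperbolic equations (see John, 1938).

**Setup.** We may assume $B=\mathtt{MMSE}(M,\mathcal D)<\infty$. Let $q(\mathbf x,t)=\mathbb E\|M(\mathbf x)-t\|^2$. If $\mathbf x$ and $\mathbf x'$ differ only in report $i$, then truthfulness and two applications of the triangle inequality in $L^2$ give

$$q(\mathbf x,t)^{1/2}\le q(\mathbf x',t)^{1/2}+2\|x_i-t\|.$$

Since $\mathcal D$ contains the point masses, $q((t,\dots,t),t)\le B$. Changing one report at a time yields

$$0\le q(\mathbf x,t)\le\Big(\sqrt B+2\sum_i\|x_i-t\|\Big)^2.\tag{5}$$

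We can therefore write

$$q(\mathbf x,t)=s(\mathbf x)-2t\cdot m(\mathbf x)+\|t\|^2\tag{6}$$

with $s$ and $m$ finite and measurable. For profiles that differ only in report $i$, quadratic truthfulness reads

$$2x_i\cdot\big(m(\mathbf x')-m(\mathbf x)\big)\le s(\mathbf x')-s(\mathbf x)\le2x_i'\cdot\big(m(\mathbf x')-m(\mathbf x)\big).\tag{7}$$

Call a measurable function of the form (6) *feasible* if it satisfies (5), (7), and $\mathbb E_{\mathbf x\sim D^n}\,q(\mathbf x,\mu(D))\le B$ for all $D\in\mathcal D$. Feasibility is preserved by permuting the agents, by applying the same isometry to $\mathbf x$ and $t$, and by averaging. By Fatou's lemma it is also preserved under pointwise limits. A feasible $q$ satisfies $q(\mathbf x,t)=\|m(\mathbf x)-t\|^2+q(\mathbf x,m(\mathbf x))$, so the bound in (5) also applies to $\|m(\mathbf x)-t\|^2$.

By (7), the function $x_i\mapsto x_i\cdot m(\mathbf x)-s(\mathbf x)/2$ is convex, with subgradient $m(\mathbf x)$. This property survives convolution on $\mathbb R^{nd}$ with a Gaussian density or a smooth compactly supported one. Hence:

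$(\ast)$ *Every such smoothing of $m$ has a symmetric positive semidefinite Jacobian with respect to each $x_i$.*

**Step 1: Symmetrization.** Average $q$ over permutations and orthogonal maps. Then, for integers $k\ge1$, let $q_k(\mathbf x,t)=\mathbb E_g\,q(\mathbf x+kg,t+kg)$. This function is feasible and retains both symmetries. Its coefficient in (6) is $m_k(\mathbf x)=\mathbb E[m(\mathbf x+kg)-kg]$.

The function $b\mapsto m(\mathbf x+b)-b$ is bounded by $K(\mathbf x)=\sqrt B+2\sum_i\|x_i\|$. The densities of $kg$ and $kg+a$ are at $L^1$ distance at most $\|a\|/k$. Thus

$$\|m_k(\mathbf x+a)-m_k(\mathbf x)-a\|\le K(\mathbf x)\|a\|/k.\tag{8}$$

We claim that the $m_k$ are locally Lipschitz, uniformly in $k$. Smooth $m_k$ with a density of small support. By (8), the sum of its $n$ Jacobians is locally bounded, uniformly in $k$ and in the smoothing. By $(\ast)$, the same bound holds for each Jacobian separately. Shrinking the support shows that $m_k$ agrees almost everywhere with a function $\tilde m_k$ that has the claimed Lipschitz bounds.

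To see that they agree everywhere, note that a monotone map $F$ on $\mathbb R^d$ that agrees almost everywhere with a continuous map $\tilde F$ is equal to it. Indeed, $(F(z)-\tilde F(z'))\cdot(z-z')\ge0$ for all $z,z'$ by continuity, and we may let $z'$ approach $z$ from any direction. By (7), $m_k$ is monotone in each report. Fubini's theorem and induction on $i$ now show that $m_k=\tilde m_k$ for all $(x_1,\dots,x_i)$ and almost all $(x_{i+1},\dots,x_n)$. The case $i=n$ proves the claim.

By (5) and (7), the corresponding $s_k$ are also locally bounded and locally Lipschitz, uniformly in $k$. The Arzelà–Ascoli theorem gives a convergent subsequence. From now on $q,m,s$ denote its limit. It is feasible and anonymous, $m$ and $s$ are locally Lipschitz, and

$$m(\mathbf x+a)=m(\mathbf x)+a,\qquad m(R\mathbf x)=R\,m(\mathbf x)\quad\text{for orthogonal }R.\tag{9}$$

**Step 2: Collinear profiles.** By (9), there is an odd function $h:\mathbb R^n\to\mathbb R$ with $m(u_1v,\dots,u_nv)=h(u)\,v$ for every unit vector $v$. Let $S(u)=s(u_1e_1,\dots,u_ne_1)$. Both $h$ and $S$ are locally Lipschitz. By (7) and (9), almost everywhere,

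$$\partial_ih\ge0,\qquad\partial_iS=2u_i\,\partial_ih,\qquad\sum_i\partial_ih=1.$$

Differentiating the middle equation in the sense of distributions gives $(u_i-u_j)\,\partial_i\partial_jh=0$ for $i\ne j$. So the mixed derivatives of $h$ vanish on the open convex cone $\{u_1<\dots<u_n\}$. Differentiating the last equation shows that $\partial_i^2h$ vanishes there too. Thus $h$ is affine on the cone. Continuity, anonymity, and $h(0)=0$ give

$$h(u)=\sum_jw_ju_{(j)}$$

for a probability vector $w$.

Let $q^w,m^w,s^w$ be the functions in (6) for the estimator that runs $M_j$ with probability $w_j$. This estimator is truthful, so they satisfy (7) and $(\ast)$. By (1), $m^w(\mathbf x)=\mathbb E[g\,h(g\cdot\mathbf x)]$. Since $h$ is odd and positively homogeneous,

$$m^w(u_1v,\dots,u_nv)=\mathbb E[g\,(g\cdot v)]\,h(u)=h(u)\,v.$$

Therefore $\Delta=m-m^w$ vanishes on every profile contained in a line through the origin. It is also continuous, has at most linear growth, and commutes with orthogonal maps.

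**Step 3: General profiles.** Let $a$ and $b$ be uniformly random unit vectors and $R$ a uniformly random orthogonal matrix, all independent. Put $A=a_1R$ and $A'=ab^{\mathsf T}$. We claim that $F=\Delta$ satisfies

$$\mathbb E\big[A^{\mathsf T}F(A\mathbf x)\big]=\mathbb E\big[A'^{\mathsf T}F(A'\mathbf x)\big]\quad\text{for all }\mathbf x.\tag{10}$$

First suppose $F(\mathbf x)=\theta\,P(\theta\cdot\mathbf x)$ for a vector $\theta$ and a polynomial $P$. Then $A^{\mathsf T}F(A\mathbf x)=\eta\,P(\eta\cdot\mathbf x)$ with $\eta=A^{\mathsf T}\theta$, and likewise for $A'$. Both $A^{\mathsf T}\theta$ and $A'^{\mathsf T}\theta$ are distributed as $\|\theta\|a_1b$, so (10) holds.

Next suppose $F$ is a polynomial map that is homogeneous of degree $k_i$ in each $x_i$ and has a symmetric Jacobian in each $x_i$. Write

$$v\cdot F(\mathbf x)=\Gamma(v;\,x_1,\dots,x_1;\,\dots;\,x_n,\dots,x_n),$$

where $\Gamma$ is multilinear and is symmetric within each block of $k_i$ arguments. By polarization, symmetry of the $i$-th Jacobian says that $\Gamma$ is unchanged when its first argument is swapped with any argument of block $i$. These swaps generate all permutations, so $\Gamma$ is fully symmetric. Every symmetric tensor is a linear combination of powers $\theta\otimes\dots\otimes\theta$. So $F$ is a linear combination of maps of the first kind, and (10) holds.

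Finally, a Gaussian smoothing of $\Delta$ extends to an entire function, so its Taylor series converges uniformly on bounded sets. By $(\ast)$ its Jacobians are symmetric, and hence so are those of each multihomogeneous part of the series. The smoothings converge to $\Delta$ locally uniformly as the variance tends to zero. Since $A$ and $A'$ are bounded, (10) passes through both limits, which proves the claim.

For $F=\Delta$ the right side of (10) is zero, because the profile $A'\mathbf x$ lies on the line spanned by $a$. The left side is $\mathbb E[a_1\Delta(a_1\mathbf x)]$. Replace $\mathbf x$ by $\lambda\|g\|\mathbf x$, multiply by $\|g\|$, and average over an independent $g$. Since $Z=\|g\|a_1$ is standard normal, we obtain

$$\mathbb E[Z\,\Delta(\lambda Z\mathbf x)]=0\quad\text{for all }\lambda>0.$$

The function $z\mapsto z\,\Delta(z\mathbf x)$ is even and continuous, has at most quadratic growth, and integrates to zero against every centered Gaussian density. By uniqueness of the Laplace transform in the variable $z^2$, it is identically zero. Taking $z=1$ gives $m=m^w$.

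**Step 4: Second moments.** By (7), the locally Lipschitz functions $s$ and $s^w$ have the same gradient with respect to $x_i$ almost everywhere, namely $2(\partial m/\partial x_i)^{\mathsf T}x_i$. Their difference is therefore constant. At the all-zero profile, $s^w=0$, while $s\ge0$ by (5). So $q\ge q^w$ everywhere. Since $q$ is feasible, every $D\in\mathcal D$ satisfies

$$\sum_jw_j\,\mathtt{MSE}(M_j,D)=\mathbb E\,q^w(\mathbf x,\mu(D))\le\mathbb E\,q(\mathbf x,\mu(D))\le B.\qquad∎$$
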